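\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\risk}{risk}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Optimal PAC-Reasoning with Imperfect Horn Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much can be inferred from imperfect Horn rules and adversarially masked relational data. Suppose that the rules fail at rate $\varepsilon$ and that errors are tolerated at rate $\delta$. A single inference method then recovers all that any method could safely infer from rules that fail at rate $O(\varepsilon/\delta)$, and this rate is optimal. For polynomial-time methods the optimal rate is $\Theta(1/\log(\delta/\varepsilon))$, unless $\mathrm{P}=\mathrm{NP}$. The two rates are attained by Markov logic and by probabilistic soft logic with a negative prior. They hold for sparse as well as dense data, with no limit on the length of proofs.
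\end{abstract}

\section{INTRODUCTION}

This paper is about chaining imperfect logical rules in order to complete relational data. The difficulty is that one wrong conclusion can serve as a premise for many others. Ku\v{z}elka, Wang, Davis and Schockaert \cite{kwds} showed that, as a result, classical inference can be wrong about nearly every fact even when the rules are nearly perfect, and that the same can happen with MAP-inference in Markov logic networks. They obtained PAC-type error bounds for two weaker relations, $k$-entailment and voting entailment, in which a proof may involve only $k$ constants. They also asked which other inference systems have non-vacuous bounds.

An error bound alone does not tell us whether a method is good, since a method that predicts nothing makes no errors. We also want to know whether it misses conclusions that could have been drawn safely. For perfect definite Horn rules the least model settles both issues: it is true in every possible world, and no larger set of atoms is. We ask what takes its place when the rules are imperfect.

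Our main contribution is an answer that is tight up to constant factors (Theorem~\ref{thm:main}). Call a method \emph{sound} if its error rate is at most $\delta$ whenever the rules fail at rate at most $\varepsilon$. Call it \emph{$\gamma$-complete} if every rival method, however long its proofs or its running time, can make additional predictions only by risking that many errors under rules that fail at rate $\gamma$. We prove that the best $\gamma$ for a sound method is $\Theta(\varepsilon/\delta)$, and that the best $\gamma$ for a sound polynomial-time method is $\Theta(1/\log(\delta/\varepsilon))$ unless $\mathrm{P}=\mathrm{NP}$. Thus efficient reasoning is possible, but it needs exponentially more accurate rules. We also show that, when accuracy is measured as in \cite{kwds}, voting entailment on large enough fragments subsumes every method for definite rules whose error vanishes with the error of the rules.

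\paragraph{Technical contributions.} There are two main ingredients. (i) An intersection argument shows that a fixed charge per predicted atom makes the errors of MAP-inference, and of its linear relaxation, linear in the number of violated groundings, in all possible worlds at once. We combine it with a rounding scheme of Zwick \cite{zwick}. (ii) A reduction from 2-to-1 games gives the matching computational lower bound. It also yields the NP-hardness of the gap for almost satisfiable Horn formulas that Guruswami and Zhou \cite{gz} derived from the Unique Games Conjecture.

\section{PRELIMINARIES}

We use a function-free first-order language with finitely many predicates. A \emph{definite rule} is a universally quantified, constant-free implication whose \emph{body} is a conjunction of atoms and whose \emph{head} is an atom. We assume that it has at least one variable. A \emph{definite theory} $\Phi$ is a finite set of such rules. A \emph{grounding} over a finite set of constants $\cC$ is a rule together with a substitution of constants for its variables. A \emph{world} is a set of ground atoms over $\cC$.

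For a world $X$, let $\supp(X)$ be the number of groundings whose body is contained in $X$. Let $\viol(X)$ be the number of those among them whose head is not in $X$; these groundings are \emph{violated}. In rule mining, $1-\viol(X)/\supp(X)$ is known as the confidence. We write $[R]=\{1,\dots,R\}$, and $\log$ has base 2.

\section{PROBLEM SETTING}

We adopt the setting of \cite{kwds}. An \emph{example} $\Gamma=(\cA,\cC)$ consists of a set of constants and a world $\cA$ over them. Its restriction to $S\subseteq\cC$ is the \emph{fragment} $\Gamma\langle S\rangle$, and we use the same notation for restricting sets of literals. The accuracy $Q_{\Gamma,k}(\Phi)$ is the fraction of size-$k$ sets $S$ with $\Gamma\langle S\rangle\models\Phi$. A \emph{masking process}, which may be adversarial, reveals some of the literals that are true in $\Gamma$. These form the \emph{evidence}, and $E\subseteq\cA$ denotes the set of positive ones.

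In sparse data almost all groundings have a false body and almost all atoms are false. To cover this case too, we make the scales on which failures and errors are measured part of the input.

\begin{definition}[Task and risk]
A task consists of $\cC$, the evidence, and positive integers $N$ and $B$. Let $\cW(\varepsilon)$ be the set of worlds $X$ that agree with the evidence and satisfy
\[
|X\setminus E|\le N,\qquad \supp(X)\le B,\qquad \viol(X)\le\varepsilon B .
\]
The risk of a set $L$ of ground atoms is $\risk_\varepsilon(L)=\max_{X\in\cW(\varepsilon)}|L\setminus X|/N$, taken to be $0$ if $\cW(\varepsilon)$ is empty.
\end{definition}

Thus $N$ bounds the number of missing facts and $B$ the number of applicable groundings. For dense data one can take the numbers of all atoms and of all groundings. Section~\ref{sec:pac} explains how violations can be estimated from a training example.

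\begin{example}\label{ex:layers}
Let $\Phi=\{p(X)\wedge e(X,Y)\Rightarrow p(Y)\}$. Divide $\cC$ into layers $0,\dots,h$ of $q$ constants each. The evidence says that $e$ holds exactly from each layer to the next and that $p$ holds on layer $0$. Take $N=hq$ and $B=hq^2$. If $p$ fails for $f_i$ constants of layer $i$, then the number of violations is $\sum_i(q-f_{i-1})f_i\ge q\sum_i\max\{0,f_i-f_{i-1}\}\ge q\max_i f_i$. So predicting $p$ everywhere has risk at most $h\varepsilon$, although $k$-entailment stops at layer $k-1$. On the other hand, once $\varepsilon\ge1/h$, all the new predictions may be wrong.
\end{example}

\begin{definition}[Soundness and completeness]
Fix $0<\varepsilon<\delta\le1$. A reasoner maps each task with $\cW(\varepsilon)\neq\emptyset$ to a set $M$ of ground atoms. It is
\begin{itemize}
\item sound if always $\risk_\varepsilon(M)\le\delta$;
\item $\gamma$-complete if always $|L\setminus M|\le N\cdot\risk_\gamma(L)$ for every set $L$ of ground atoms;
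\item weakly $\gamma$-complete if $M$ always contains at least half of every $L$ with $|L|\ge N/2$ and $\risk_\gamma(L)\le1/100$.
\end{itemize}
\end{definition}

Here $L$ stands for the predictions of an arbitrary rival. A smaller $\gamma$ is a stronger requirement, and completeness implies weak completeness. We prove the upper bounds for the former and the lower bounds for the latter. Throughout, $\varepsilon$ and $\delta$ are rational and
\[
\eta=\varepsilon/\delta .
\]
Running times refer to a fixed theory $\Phi$.

\section{REASONING WITH LONG CHAINS OF INACCURATE RULES}

We analyze MAP-inference in Section~\ref{sec:map}, its relaxation in Section~\ref{sec:lp}, and voting in Section~\ref{sec:vote}. We start with two simple lemmas. The first is a quantitative form of the model intersection property of Horn theories \cite{vek}.

\begin{lemma}\label{lem:meet}
For a definite theory, $\viol(X\cap Y)\le\viol(X)+\viol(Y)$.
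\end{lemma}
\begin{proof}
A grounding violated by $X\cap Y$ has its body in both worlds, and its head is missing from one of them.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $\cA\in\cW(\varepsilon)$, $E\subseteq X\subseteq M\cap\cA$ and $\viol(X)\le\gamma B$. Then $|L\setminus M|\le N\cdot\risk_\gamma(L)$ for every $L$.
\end{lemma}
\begin{proof}
Since $E\subseteq X\subseteq\cA$, the world $X$ agrees with the evidence and inherits the bounds $N$ and $B$ from $\cA$. Hence $X\in\cW(\gamma)$, and $L\setminus M\subseteq L\setminus X$.
\end{proof}

\subsection{REASONING USING MAP-INFERENCE}\label{sec:map}

For $\lambda>0$, let $M_\lambda$ be any world $X\supseteq E$ that minimizes
\[
|X|+\lambda\viol(X).
\]
This is a MAP state of the Markov logic network \cite{mln} that gives each rule weight $\lambda$ and each atom weight $-1$. The networks in the negative examples of \cite{kwds} lack the second kind of weight.

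\begin{theorem}\label{thm:map}
Let $\Phi$ be a definite theory. For every world $\cA\supseteq E$,
\[
|M_\lambda\setminus\cA|\le\lambda\viol(\cA).
\]
With $\lambda=N/(\eta B)$, the reasoner $M_\lambda$ is sound and $3\eta$-complete.
\end{theorem}
\begin{proof}
Write $M=M_\lambda$. The world $M\cap\cA$ contains $E$, so minimality and Lemma~\ref{lem:meet} give
\[
|M|+\lambda\viol(M)\le|M\cap\cA|+\lambda\viol(M)+\lambda\viol(\cA).
\]
This is the stated inequality. For $\cA\in\cW(\varepsilon)$ it bounds the errors by $\lambda\varepsilon B=\delta N$. Comparing $M$ with $\cA$ itself gives $\viol(M)\le\viol(\cA)+N/\lambda$. Hence $\viol(M\cap\cA)\le2\varepsilon B+\eta B\le3\eta B$, and Lemma~\ref{lem:cert} applies.
\end{proof}

The same argument allows $k$-entailment to be iterated for arbitrary theories. Say that a set $X$ of ground literals is \emph{closed at} $S\subseteq\cC$ if it contains every literal over $S$ that is entailed by $\Phi\cup X\langle S\rangle$.

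\begin{proposition}\label{prop:general}
Let $\Phi$ be any set of closed constant-free formulas, let $\gamma>0$, and let $N_0$ be the number of ground literals over $\cC$. There is a set $M$ of literals, determined by $\Phi$, $k$, $\gamma$, $\cC$ and the evidence, which contains the evidence and is closed at all but a $\gamma$ fraction of the size-$k$ sets. In every example $\Gamma$ that agrees with the evidence, at most $(1-Q_{\Gamma,k}(\Phi))N_0/\gamma$ of its literals are false.
\end{proposition}
\begin{proof}
Let $w(X)$ be the fraction of size-$k$ sets at which $X$ is not closed, and let $M$ minimize $|X|+w(X)N_0/\gamma$ among the supersets of the evidence. Comparison with the set of all literals gives $w(M)\le\gamma$. If $X$ and $Y$ are closed at $S$, then so is $X\cap Y$, so $w$ satisfies the inequality of Lemma~\ref{lem:meet}. The set of literals true in $\Gamma$ is closed at $S$ whenever $\Gamma\langle S\rangle\models\Phi$. Now intersect $M$ with this set, as in Theorem~\ref{thm:map}.
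\end{proof}

This bound has the same form as the one proved in \cite{kwds} for a single round of voting.

\subsection{REASONING IN POLYNOMIAL TIME}\label{sec:lp}

Give each ground atom $a$ a value $y_a\in[0,1]$, with $y_a=1$ for $a\in E$. For a grounding $g$ with head $h$, put
\[
\ell_g(y)=\max\Big\{0,\ (1-y_h)-\sum_{a\in\mathrm{body}(g)}(1-y_a)\Big\}.
\]
Let $y$ minimize $\sum_a y_a+\lambda\sum_g\ell_g(y)$, and let $M'_\lambda=\{a:y_a\ge1/2\}$. This is a linear program of polynomial size. It is MAP-inference in probabilistic soft logic \cite{psl} with a negative prior on each atom.

\begin{theorem}\label{thm:lp}
Let $\Phi$ be a definite theory whose bodies have at most $b\ge1$ atoms. For every world $\cA\supseteq E$,
\[
|M'_\lambda\setminus\cA|\le2\lambda\viol(\cA).
\]
With $\lambda=N/(2\eta B)$, the reasoner $M'_\lambda$ is sound and $\gamma$-complete for $\gamma=C\log(2b)/\log(1/\eta)$, where $C$ is an absolute constant.
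\end{theorem}
\begin{proof}
Let $y'$ equal $y$ on $\cA$ and $0$ elsewhere. If the head of $g$ is in $\cA$, then $\ell_g(y')\le\ell_g(y)$. If some body atom is outside $\cA$, then $\ell_g(y')=0$. In the remaining case $\cA$ violates $g$, and $\ell_g(y')\le1$. Since $y$ is optimal, it follows that $\sum_{a\notin\cA}y_a\le\lambda\viol(\cA)$. This proves the error bound and soundness.

Now let $\cA\in\cW(\varepsilon)$. Comparing $y$ with the indicator vector of $\cA$ gives
\begin{equation}\label{eq:hinge}
\sum_g\ell_g(y)\le\viol(\cA)+N/\lambda\le3\eta B .
\end{equation}
We round at geometrically spaced thresholds, as in \cite{zwick}. Let $J=\lfloor\log(1/\eta)/(2\log(2b))\rfloor$. If $J=0$, then $\gamma\ge1$ for $C\ge2$, and Lemma~\ref{lem:cert} applies to $X=E$. Otherwise let $\theta_j=(2b)^{-j}/2$ and, for $j\in[J]$,
\[
X_j=\{a\in\cA:1-y_a\le\theta_j\}.
\]
Then $E\subseteq X_j\subseteq M'_\lambda\cap\cA$.

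Suppose that $g$ is violated by $X_j$ but not by $\cA$. Its body and its head $h$ lie in $\cA$, the sum of $1-y_a$ over the body is at most $b\theta_j$, and $1-y_h>\theta_j$. There are two cases. If $1-y_h>\theta_{j-1}=2b\theta_j$, then $\ell_g(y)\ge\theta_J\ge\sqrt\eta/2$. By \eqref{eq:hinge}, at most $6\sqrt\eta B$ groundings satisfy this. Otherwise $1-y_h\in(\theta_j,\theta_{j-1}]$. Each of the at most $B$ groundings with body in $\cA$ satisfies this for at most one $j$. So for some $j$,
\[
\viol(X_j)\le(\varepsilon+6\sqrt\eta+1/J)B .
\]
As $\varepsilon\le\sqrt\eta\le2/\log(1/\eta)$ and $1/J\le4\log(2b)/\log(1/\eta)$, Lemma~\ref{lem:cert} completes the proof.
\end{proof}

\subsection{REASONING USING VOTING}\label{sec:vote}

In this subsection we measure accuracy by $Q_{\Gamma,k}$, as in \cite{kwds}. Let $\Phi$ be a definite theory with at most $k$ variables per rule, and let all predicates have arity at most $k$. For a world $X$ put $\mathrm{err}(X)=1-Q_{(X,\cC),k}(\Phi)$. A \emph{random atom} is obtained by choosing a uniform size-$k$ set $T$ and then one of the $A_k$ ground atoms over $T$ uniformly. We write $\|L\|$ for the probability that it lies in $L$.

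Say that $S$ \emph{proves} an atom $a$ if $S$ contains the constants $\mathrm{const}(a)$ of $a$ and $E\langle S\rangle\cup\Phi\models a$. For $k\le s\le|\cC|$, let $P_s(a)$ be the fraction of the size-$s$ supersets of $\mathrm{const}(a)$ that prove $a$. This is nondecreasing in $s$. The set $V_K=\{a:P_K(a)\ge1/2\}$ is the result of voting entailment on the positive evidence, with the threshold set to a majority.

\begin{theorem}\label{thm:vote}
Let $2k\le K\le|\cC|$ and let $\cA$ agree with the evidence. Then $\|V_K\setminus\cA\|\le2\binom Kk\mathrm{err}(\cA)$. Moreover, let $f$ be concave and nondecreasing on $[0,\infty)$, and suppose that $\|L\setminus X\|\le f(\mathrm{err}(X))$ for all worlds $X$ that agree with the evidence. Then
\[
\|L\setminus V_K\|\le2f\big(\mathrm{err}(\cA)+3kA_k/K\big).
\]
\end{theorem}
\begin{proof}
The first claim follows the argument of \cite{kwds}. A uniform size-$K$ superset of the constants of a random atom is a uniform size-$K$ set. It can prove a false atom only if its fragment violates $\Phi$, which has probability at most $\binom Kk\mathrm{err}(\cA)$.

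For the second claim, let $a$ be a random atom, drawn through the set $T$. The increments $\Ex[P_{s+k}(a)-P_s(a)]$ for $s=k,2k,\dots,(\lfloor K/k\rfloor-1)k$ sum to at most $1$. Fix an $s$ whose increment is at most $3k/K$. Let $S$ be a uniform size-$s$ set, independent of $T$ and $a$, and let
\[
X_S=\{a':S\cup\mathrm{const}(a')\text{ proves }a'\}\supseteq E .
\]
If $X_S$ violates a grounding over $T$, then the head is proved by $S\cup T$ but is not in $X_S$. Given $a$, each of $S\cup\mathrm{const}(a)$ and $S\cup T$ is uniform among the supersets of $\mathrm{const}(a)$ of its size. Both sizes lie between $s$ and $s+k$, and the first set is contained in the second. Therefore
\[
\Ex[\mathrm{err}(X_S)]\le A_k\,\Ex[P_{s+k}(a)-P_s(a)]\le3kA_k/K .
\]
Since $s+k\le K$, an atom outside $V_K$ lies outside $X_S$ with probability more than $1/2$. The world $X_S\cap\cA$ agrees with the evidence, and $\mathrm{err}(X_S\cap\cA)\le\mathrm{err}(X_S)+\mathrm{err}(\cA)$ as in Lemma~\ref{lem:meet}. Hence
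\[
\|L\setminus V_K\|\le2\,\Ex\|L\setminus(X_S\cap\cA)\|\le2\,\Ex f\big(\mathrm{err}(\cA)+\mathrm{err}(X_S)\big),
\]
and Jensen's inequality gives the result.
\end{proof}

\section{LOWER BOUNDS}

We now show that neither Theorem~\ref{thm:map} nor Theorem~\ref{thm:lp} can be improved, even for the theory $\Phi^*$ with the single rule
\[
\mathit{left}(G,X)\wedge\mathit{right}(G,Y)\wedge\mathit{out}(G,Z)\wedge\mathit{on}(X)\wedge\mathit{on}(Y)\Rightarrow\mathit{on}(Z).
\]
In this section $\delta\le1/10$ and $\eta\le1/2$.

\subsection{UNRESTRICTED REASONERS}

A \emph{Horn system} consists of propositional variables, at least half of which are designated as \emph{goals}, and a multiset of clauses $x\wedge y\Rightarrow z$. A body may repeat a variable and may use the truth constant $\top$. The system is
\begin{itemize}
\item \emph{$\xi$-fragile} if some assignment makes all goals false and violates at most a $\xi$ fraction of the clauses;
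\item \emph{$\Lambda$-robust} if, for every assignment, the fraction of false goals is at most $1/200$ plus $\Lambda$ times the fraction of violated clauses.
\end{itemize}

\begin{lemma}\label{lem:encode}
From a Horn system one can construct in polynomial time a task for $\Phi^*$ with $\cW(0)\ne\emptyset$ and a set $L$ of at least $N/2$ atoms, such that:
\begin{enumerate}
\item if the system is $\eta/10$-fragile, every sound reasoner outputs less than half of $L$;
\item if the system is $\Lambda$-robust, then $\risk_\gamma(L)\le1/100$ for $\gamma\le1/(200\Lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the system have $n$ variables, and take $m=\lfloor1/(5\delta)\rfloor\ge1/(10\delta)$ disjoint copies of it. Introduce a constant for $\top$, for each variable and for each occurrence of a clause. The evidence describes $\mathit{left}$, $\mathit{right}$ and $\mathit{out}$ completely, linking each clause to its body and head. It also states $\mathit{on}(\top)$, and $\neg\mathit{on}(c)$ for each clause constant $c$. Let $N=mn$, let $B$ be the total number of clauses, and let $L$ consist of the atoms $\mathit{on}(z)$ for all goals $z$. Worlds that agree with the evidence correspond to assignments, and $\viol$ counts violated clauses. The all-true assignment lies in $\cW(0)$.

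For the first claim, use the fragile assignment in one copy and the all-true assignment in the others. This violates at most a fraction $\eta/(10m)\le\varepsilon$ of the clauses. So a sound reasoner outputs at most $\delta N\le n/5$ of the at least $n/2$ goals of that copy, and this holds for every copy. The second claim follows by averaging the robustness inequality over the copies.
\end{proof}

\begin{proposition}\label{prop:lower}
No sound reasoner for $\Phi^*$ is weakly $(\eta/2200)$-complete.
\end{proposition}
\begin{proof}
Let $D=\lceil10/\eta\rceil\le11/\eta$. Take one clause $\top\Rightarrow x$ and $D-1$ clauses $x\Rightarrow z$, with goal $z$. This system is both $1/D$-fragile and $D$-robust, so both parts of Lemma~\ref{lem:encode} apply.
\end{proof}

\subsection{POLYNOMIAL-TIME REASONERS}

A \emph{2-to-1 game} is a bipartite multigraph on $U\cup V$ in which each edge $e=(u,v)$ carries a map $\pi_e:[2R]\to[R]$ that takes each value exactly twice. A labeling gives labels from $[2R]$ to $U$ and from $[R]$ to $V$. It satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. We use the 2-to-1 games theorem with imperfect completeness.

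\begin{lemma}[Khot, Minzer and Safra \cite{kms}, completing \cite{dkkms,bks}]\label{lem:games}
For every $\zeta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish 2-to-1 games where some labeling satisfies a $1-\zeta$ fraction of the edges from those where no labeling satisfies more than a $\zeta$ fraction.
\end{lemma}

We also need some standard Fourier analysis \cite{od}. A \emph{$p$-biased} subset $T$ of a finite set contains each element independently with probability $p$. The products $\chi_A=\prod_{i\in A}\chi_i$ of the functions $\chi_i(T)=(\mathbf 1[i\in T]-p)/\sqrt{p(1-p)}$ form an orthonormal basis, and $\widehat G(A)=\Ex[G\chi_A]$. The next lemma is a weak form of the level-1 inequality.

\begin{lemma}\label{lem:level}
Let $G$ be a $[0,1]$-valued function of a $p$-biased set. Suppose that $\Ex G\le\alpha$ and $\widehat G(\{i\})^2\le\alpha^{3/2}p(1-p)$ for all $i$. Then $\sum_i\widehat G(\{i\})^2\le2\alpha^{3/2}$.
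\end{lemma}
\begin{proof}
Let $H=\sum_i\widehat G(\{i\})\chi_i$ and $\sigma^2=\Ex H^2$. We may assume $\sigma^2\ge\alpha^{3/2}$. Since $\Ex\chi_i^4\le1/(p(1-p))$, we have $\Ex H^4\le3\sigma^4+\alpha^{3/2}\sigma^2\le4\sigma^4$. By H\"older's inequality,
$\sigma^2=\Ex[GH]\le(\Ex G^{4/3})^{3/4}(\Ex H^4)^{1/4}\le\sqrt2\,\alpha^{3/4}\sigma$.
\end{proof}

The following theorem is the core of the lower bound. The Horn system in its proof starts from statements that a label avoids a very small random set. Over $t$ rounds it derives that the label avoids larger and larger sets, and it reaches a goal when no label is left. A good labeling blocks this derivation by denying very few of the initial statements. Without one, blocking it costs a constant fraction of some round.

\begin{theorem}\label{thm:gap}
For every integer $t\ge1$ there is a polynomial-time reduction from an NP-hard problem that maps yes-instances to $2^{1-t}$-fragile Horn systems and no-instances to $2^{29}t$-robust ones.
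\end{theorem}
\begin{proof}
Set $\alpha=2^{-20}$, $\tau=(\alpha^{3/2}2^{-t-2})^{1/2}$ and $\zeta=\tau^3/(9600t)$, and take a game from Lemma~\ref{lem:games}. A \emph{random} $v\in V$ means the endpoint of a uniformly chosen edge. For $0\le j\le t$ let
\[
q_j=2^{-j-1},\qquad p_j=1-(1-q_j)^2 .
\]
If $S\subseteq[2R]$ is $q_j$-biased, then $\pi_e(S)$ is $p_j$-biased. Note that $p_{j+1}\le p_j\le2p_{j+1}$, and that $p_j(1-p_j)\ge2^{-t-2}$ for $j\in[t]$.

\smallskip\noindent\emph{Construction.}
We first define a distribution on clauses with up to 32 body variables. There is a variable $[j,u,S]$ for all $0\le j\le t$, $u\in U$ and $S\subseteq[2R]$. Its intended meaning is that the label of $u$ is not in $S$. For each edge $(u,v)$ there are also $D$ goals, which \emph{belong to} $v$; the number $D$ is fixed at the end. To draw a clause, choose a random $v$, two independent uniform edges $e=(u,v)$ and $e'=(u',v)$ at $v$, and one of the following $t+2$ types uniformly.
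\begin{itemize}
\item \emph{Fact.} Take $\top\Rightarrow[t,u,S]$, with $S$ being $q_t$-biased.
\item \emph{Goal.} Take $[0,u,S]\wedge[0,u,[2R]\setminus S]\Rightarrow z$, with $S$ uniform and $z$ a uniform goal belonging to $v$.
\item \emph{Step $j$}, for $0\le j<t$. Draw a $p_j$-biased $T\subseteq[R]$. Put each element of $T$ into one of $T_1,\dots,T_{16}$, uniformly and independently. Then add each element of $[R]$ to each $T_i$ independently with probability $\nu_j$, where $(1-p_j/16)(1-\nu_j)=1-p_{j+1}$. Each $T_i$ is now $p_{j+1}$-biased. Given these sets, draw independently a $q_j$-biased $S$ conditioned on $\pi_e(S)=T$, and $q_{j+1}$-biased sets $S_i$ conditioned on $\pi_{e'}(S_i)=T_i$. Let $S_i'$ be the image of $S_i$ under the map that swaps the two $\pi_{e'}$-preimages of each label. Take
\[
\bigwedge_{i=1}^{16}\big([j+1,u',S_i]\wedge[j+1,u',S'_i]\big)\Rightarrow[j,u,S].
\]
\end{itemize}
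Given $e'$ and $T_i$, the sets $S_i$ and $S_i'$ have the same distribution, and $S_i\cup S_i'=\pi_{e'}^{-1}(T_i)$.

\smallskip\noindent\emph{Yes-instances.}
Take a labeling that satisfies a $1-\zeta$ fraction of the edges. Give the variables their intended values and make all goals false. No goal clause has a true body. A fact clause is violated with probability $q_t$. Consider a step clause with a false head for which $e$ and $e'$ are both satisfied. The label of $u$ is in $S$, so the label of $v$ is in $T$ and hence in some $T_i$. Then the label of $u'$ is in $S_i\cup S_i'$, and the body is false. So a random clause is violated with probability at most $q_t+2\zeta\le2^{-t}$.

\smallskip\noindent\emph{No-instances.}
Fix any assignment. Let $f_{j,u}(S)$ be $1$ if $[j,u,S]$ is false and $0$ otherwise. For $T\subseteq[R]$ define
\[
F_{j,v}(T)=\Ex_{e=(u,v)}\,\Ex_S\big[f_{j,u}(S)\mid\pi_e(S)=T\big],
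\]
where $e$ is a uniform edge at $v$ and $S$ is $q_j$-biased. Fourier coefficients of $f_{j,u}$ and $F_{j,v}$ refer to the biases $q_j$ and $p_j$, respectively. Call $v$ \emph{marked} if $|\widehat{F_{j,v}}(\{i\})|>\tau$ for some $j\in[t]$ and $i\in[R]$.

We claim that a random $v$ is marked with probability $\mu\le1/200$. For each marked $v$ fix such $j$ and $i$, and give $v$ the label $i$. We have
\[
\widehat{F_{j,v}}(\{i\})=\Ex_e[c_e],\qquad c_e=\Ex_S\big[f_{j,u}(S)\,\chi_i(\pi_e(S))\big].
\]
The function $\chi_i(\pi_e(S))$ has mean $0$ and variance $1$, and it depends only on the two coordinates in $\pi_e^{-1}(i)$. By Cauchy--Schwarz,
\[
c_e^2\le\sum_{\emptyset\ne A\subseteq\pi_e^{-1}(i)}\widehat{f_{j,u}}(A)^2\le1 .
\]
So $|c_e|\ge\tau/2$ for at least a $\tau/2$ fraction of the edges at $v$. For each of these edges, one of the three sets $A$ in the sum has $\widehat{f_{j,u}}(A)^2\ge\tau^2/12$. Let the \emph{list} of $u$ be the union of all sets $A$ of size one or two such that $\widehat{f_{j',u}}(A)^2\ge\tau^2/12$ for some $j'\in[t]$. By Parseval's identity it has at most $24t/\tau^2$ elements. Label each $u$ with a uniform element of its list, and label all remaining vertices arbitrarily. In expectation this satisfies at least a fraction $\mu\tau^3/(48t)$ of the edges. That fraction is at most $\zeta$, which proves the claim.

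Now fix an unmarked $v$. Let $\varphi_v$ be the fraction of its goals that are false, and write $F_j=F_{j,v}$ and $a_j=\Ex F_j$. We show that, given $v$, clauses of some type are violated with probability at least $\alpha\varphi_v/2$. If $a_0\le\alpha$, a goal clause is violated with probability at least $(1-2\alpha)\varphi_v$. If $a_t>\alpha$, a fact clause is violated with probability more than $\alpha$. Otherwise there is a $j$ with $a_j>\alpha\ge a_{j+1}$, and we consider step $j$.

Given $T,T_1,\dots,T_{16}$, the head is independent of the body. A union bound over the 32 body variables shows that the clause is violated with probability at least
\begin{equation}\label{eq:step}
a_j-32\,\Ex[F_j(T)F_{j+1}(T_1)].
\end{equation}
The pair $(T,T_1)$ has independent coordinates, and in each coordinate the correlation is
\[
\rho=\frac{1-\nu_j}{16}\sqrt{\frac{p_j(1-p_j)}{p_{j+1}(1-p_{j+1})}}\le\frac{\sqrt2}{16}.
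\]
Hence $\Ex[F_j(T)F_{j+1}(T_1)]=\sum_A\rho^{|A|}\widehat{F_j}(A)\widehat{F_{j+1}}(A)$. Split this sum into the terms with $|A|=0$, $|A|=1$ and $|A|\ge2$. We have $\Ex F_j^2\le a_j$ and $\Ex F_{j+1}^2\le\alpha$, and Lemma~\ref{lem:level} applies to $F_{j+1}$ because $v$ is unmarked. Cauchy--Schwarz and $\alpha<a_j$ then give
\begin{align*}
32\,\Ex[F_j(T)F_{j+1}(T_1)]&\le32\Big(a_j\alpha+\rho\sqrt{2a_j\alpha^{3/2}}+\rho^2\sqrt{a_j\alpha}\Big)\\
&\le a_j\big(32\alpha+4\alpha^{1/4}+1/4\big)<a_j/2 .
\end{align*}
So \eqref{eq:step} exceeds $\alpha/2$, as required.

Let $P$ be the probability that a random clause is violated. Averaging over $v$ shows that the fraction of false goals is
\begin{equation}\label{eq:robust}
\Ex_v\varphi_v\le\frac1{200}+\frac{2(t+2)}{\alpha}P\le\frac1{200}+6\cdot2^{20}\,tP .
\end{equation}

\smallskip\noindent\emph{Conversion to a Horn system.}
Let $Z$ be the number of clauses of positive probability, and repeat a clause of probability $w$ exactly $\lceil2^tZw\rceil$ times. The violated fraction then lies between $P/2$ and $P+2^{-t}$. Pad every body to length 32 by repetition. Introduce one auxiliary variable for each distinct prefix of a body of length between 2 and 31. Replace each clause by a chain of 31 clauses that derive its successive prefixes and finally its head. If the original clause is violated, so is one of its chain. If every auxiliary variable equals the conjunction of its prefix, only the last clauses of the chains of violated clauses are violated. So yes-instances give $2^{1-t}$-fragile systems. By \eqref{eq:robust} and $62\cdot6\cdot2^{20}<2^{29}$, no-instances give $2^{29}t$-robust ones.

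Goals do not occur in bodies, so the number of other variables does not depend on $D$. We take $D$ to be this number, which makes at least half of the variables goals. As $t$ and $R$ are constants, the construction takes polynomial time.
\end{proof}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. If, for some fixed $\delta\le1/10$ and $\varepsilon\le\delta/2$, there is a sound polynomial-time reasoner for $\Phi^*$ that is weakly $(c/\log(1/\eta))$-complete, then $\mathrm P=\mathrm{NP}$.
\end{theorem}
\begin{proof}
Let $t=\lceil\log(20/\eta)\rceil\le7\log(1/\eta)$, so that $2^{1-t}\le\eta/10$, and let $c=2^{-29}/1400$. Apply Theorem~\ref{thm:gap} and then Lemma~\ref{lem:encode}. On yes-instances the reasoner outputs less than half of $L$, by soundness. On no-instances it outputs at least half, by weak completeness.
\end{proof}

\begin{remark}\label{rem:sat}
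Add a unit clause $\neg z$ for each goal, and repeat clauses so that these make up half of the formula. Theorem~\ref{thm:gap} then shows that, for all small $\xi>0$, it is NP-hard to distinguish Horn 3-SAT instances that are $(1-\xi)$-satisfiable from those that are at most $(1-\Omega(1/\log(1/\xi)))$-satisfiable.
\end{remark}

\section{PROBABILISTIC BOUNDS}\label{sec:pac}

In the learning setting of \cite{kwds}, a training example $\Upsilon$ and a test example $\Gamma=(\cA,\cC)$ are the fragments of a hidden example $\aleph$ on independent uniform sets of $n\ge k$ and $u\ge k$ constants. It is shown there that, for a finite class $\mathcal H$ of constant-free theories, with probability at least $1-\beta$ every $\Phi\in\mathcal H$ satisfies
\[
1-Q_{\Gamma,k}(\Phi)\le1-Q_{\Upsilon,k}(\Phi)+\sqrt{\frac{\ln(2|\mathcal H|/\beta)}{\min\{\lfloor n/k\rfloor,\lfloor u/k\rfloor\}}}.
\]
Substituting this into Proposition~\ref{prop:general} or Theorem~\ref{thm:vote} gives PAC bounds for learned theories. For sparse data it is better to count violations directly. Let $\viol_j$ count the violated groundings with exactly $j$ distinct constants, and let $(n)_j=n(n-1)\cdots(n-j+1)$.

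\begin{proposition}\label{prop:sparse}
Let $\Phi$ be a fixed definite theory with at most $k$ variables per rule, and suppose that each constant of $\aleph$ occurs in at most $d$ violated groundings. With probability at least $1-\beta$ over $\Upsilon$, for every $\lambda>0$ and every masking process,
\[
\Ex_\Gamma|M_\lambda\setminus\cA|\le\lambda\sum_{j=1}^k\frac{(u)_j}{(n)_j}\Big(2\viol_j(\Upsilon)+\frac{k^2d}{\beta}\Big).
\]
The same holds for $M'_\lambda$ with an additional factor $2$.
\end{proposition}
\begin{proof}
Let $m_j=\Ex\viol_j(\Upsilon)$, so that $\Ex\viol_j(\Gamma)=m_j(u)_j/(n)_j$. The count $\viol_j(\Upsilon)$ is a sum of indicators, one for each relevant grounding in $\aleph$. Those with disjoint sets of constants have nonpositive covariance, and each grounding shares a constant with at most $kd$ groundings, itself included. So the variance is at most $kdm_j$. By Chebyshev's inequality, with probability at least $1-\beta/k$,
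\[
m_j\le\viol_j(\Upsilon)+\sqrt{m_jk^2d/\beta}\le\viol_j(\Upsilon)+m_j/2+k^2d/(2\beta).
\]
Take a union bound over $j$, and take expectations in the error bounds of Theorems~\ref{thm:map} and~\ref{thm:lp}.
\end{proof}

For $u\le n$ the additive term is at most $\lambda k^3d/\beta$, whatever the sizes of the three domains.

\section{SUMMARY OF RESULTS}

\subsection{THE OPTIMAL RATES}

Theorems~\ref{thm:map}, \ref{thm:lp} and~\ref{thm:hard} and Proposition~\ref{prop:lower} together give our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $\delta\le1/10$ and $0<\varepsilon\le\delta/2$.
\begin{enumerate}
\item Every definite theory has a sound reasoner that is $(3\varepsilon/\delta)$-complete. The theory $\Phi^*$ has none that is weakly $(c\varepsilon/\delta)$-complete.
\item Every definite theory with bodies of at most $b$ atoms has a sound polynomial-time reasoner that is $(C\log(2b)/\log(\delta/\varepsilon))$-complete. Unless $\mathrm P=\mathrm{NP}$, the theory $\Phi^*$ has none that is weakly $(c/\log(\delta/\varepsilon))$-complete.
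\end{enumerate}
\end{theorem}

In other words, to match every method that is safe at failure rate $\gamma$, the rules need failure rate $\Theta(\delta\gamma)$ if computation is free, and $\delta\,2^{-\Theta(1/\gamma)}$ in polynomial time.

\subsection{LINEAR RULES}

The exponential gap comes from rules that combine two derived facts. Suppose that each body has at most one atom whose predicate occurs in a head, as in Example~\ref{ex:layers}. Atoms of the other predicates are never added to $E$ by $M_\lambda$, since removing them lowers the objective. What remains is a minimum cut problem. For such theories the rate $3\varepsilon/\delta$ is therefore attained in polynomial time.

\subsection{DENSE DATA}

Theorem~\ref{thm:vote} answers the question of \cite{kwds} for definite rules in their own normalization. If the error fraction of a method tends to $0$ with $1-Q_{\Gamma,k}(\Phi)$, uniformly over examples and maskings, then it has a concave bound $f$ with the same property. On accurate examples, nearly all its conclusions are then also reached by majority voting on fragments whose size does not depend on the domain. With $\mathrm{err}(\cA)\le\varepsilon$ and $K$ of order $(\delta/\varepsilon)^{1/k}$, voting has error at most $\delta$ and competes with all methods that are safe at rate $O((\varepsilon/\delta)^{1/k})$. This does not conflict with Theorem~\ref{thm:hard}, where violations are measured against the applicable groundings of a sparse example.

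\section{RELATED WORK}

The closest work is that of Ku\v{z}elka et al.\ \cite{kwds}, which adapts the PAC-semantics of Valiant \cite{valiant} and Juba \cite{juba} to a single relational example. The setting, voting entailment and the concentration inequality of Section~\ref{sec:pac} are theirs, and \cite{kws} extends the estimation bounds to classes of finite VC-dimension. These papers do not consider what a method fails to infer. Ku\v{z}elka and Davis \cite{kd} analyze Markov logic for knowledge base completion when facts are missing completely at random, whereas our masks are adversarial. First-order implicit learning \cite{bj,ge} uses independently drawn partial examples and decides individual queries. Gui and Shen \cite{gs} study how a wrong oracle answer propagates through Horn constraints; there the fault lies in an observation, while here it lies in the rules.

Our computational results build on the study of robust satisfiability. Zwick \cite{zwick} showed how to round the linear relaxation of an almost satisfiable Horn formula, and the second half of the proof of Theorem~\ref{thm:lp} uses his idea. That problem asks for one assignment with few violations. A reasoner must in addition be nearly correct in \emph{every} such assignment, which is what the first half of the proof provides. Guruswami and Zhou \cite{gz} proved the gap of Remark~\ref{rem:sat} from the Unique Games Conjecture, by way of an integrality gap for a semidefinite program. Our reduction needs only Lemma~\ref{lem:games} and a fourth-moment estimate. Its biased long codes go back to Dinur and Safra \cite{ds}, and the decoding of averaged tables follows the pattern of Khot et al.\ \cite{kkmo}. The telescoping argument in Theorem~\ref{thm:vote} is related to the sampling lemma of G\"artner and Welzl \cite{gw}.

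\section{CONCLUSIONS}

We have determined, up to constant factors, how accurate definite rules must be for a sound reasoner to match all rivals, both with and without a limit on running time. Errors can be controlled without restricting the length of proofs: it is enough to charge for each predicted fact. Two standard methods of statistical relational learning then attain the optimal rates.

Several questions remain. Our completeness results concern positive conclusions from definite rules. For other theories, Proposition~\ref{prop:general} gives only approximate closure under $k$-entailment. The lower bounds concern one fixed rule, and we do not know which nonlinear theories admit a better efficient rate; transitivity is a natural first case. Finally, Proposition~\ref{prop:sparse} treats a fixed theory, and a version for large hypothesis classes would be useful for rule mining.

\end{document}
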